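# LEAST UPPER BOUNDS OF INFORMATION SYSTEMS WITH MANY HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dalkey's inductive logic infers from two information systems their least upper bound. He proved that the bound exists when there are two hypotheses, and asked for an operational test when there are more. We give a necessary and sufficient test, for any number of hypotheses, for pairs of finite systems that satisfy a generic nondegeneracy condition. On rational data it runs in polynomial time and constructs the bound. If degenerate pairs are admitted and the number of hypotheses is unbounded, deciding existence is coNP-hard.

Two further results need no nondegeneracy. We determine exactly which patterns of zero probabilities guarantee that two finite systems have a least upper bound. We also show that, with at least three hypotheses and no observation excluding any of them, finitely many systems have a least upper bound only if one already dominates the rest.

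## Information Systems

Fix a finite set $E$ of hypotheses and a strictly positive prior $\pi$. A finite information system (IS) is a list $P=(p_i)_{i\in I}$ of nonzero vectors in $\mathbb R_+^E$ with sum $\pi$. The coordinate $p_i(e)$ is the joint probability of observation $i$ and hypothesis $e$. Systems are finite except in Theorem 4. We omit normalizing constants in examples, and write $\delta_e$ for the unit vector at $e$.

A *loss function* $\psi$ is a minimum of finitely many linear forms on $\mathbb R^E_+$, one for each action in a decision problem. The expected loss of acting optimally on $P$ is

$$\psi(P)=\sum_i\psi(p_i).$$

This is the negative of the expected value of $P$ under the corresponding proper score.

Let $Q=(q_j)_{j\in J}$ be a second IS. A *composition* of $P$ and $Q$ is an array $R=(r_{ij})$ of nonnegative vectors with row sums $p_i$ and column sums $q_j$. It specifies one way in which the two observations might be correlated. Its nonzero entries are its *cells*, and its rows and columns are its *lines*. If $S_i$ and $T_j$ are the supports of $p_i$ and $q_j$, then $r_{ij}$ is supported in $F_{ij}=S_i\cap T_j$.

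## Dominance

Write $P\ge Q$ if $\psi(P)\le\psi(Q)$ for all loss functions, and identify systems that dominate each other. By the theorem of [Blackwell, 1953], $P\geq Q$ exactly when $Q$ is a garbling of $P$. The least upper bound (l.u.b.) of $P$ and $Q$, if there is one, is written $P+Q$.

Every composition is an upper bound. Conversely, every upper bound dominates a composition, obtained by performing its two garblings independently. Call a composition *least* if it maximizes every loss function among compositions. Then $P+Q$ exists if and only if there is a least composition, and that composition is $P+Q$.

The main theorem of [Dalkey, 1987] is that $P+Q$ always exists when $|E|=2$. For larger $E$ the order is not a lattice, as Dalkey noted and as [Bertschinger and Rauh, 2014] showed using zonotopes. The binary l.u.b. has since been studied by [de Oliveira, Ishii and Lin, 2026] and [Cheng and Börgers, 2026]. The first of these papers also treats many hypotheses, one decision problem at a time. Optimization of a single fixed score over compositions or upper bounds appears in [Bertschinger et al., 2014] and [Bołbotowski, 2025]. We know of no earlier answer to Dalkey's question of which pairs have an l.u.b.

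## Logic

For distinct hypotheses $e,f$, write $x\preceq_{ef}y$ if there is a $\lambda>0$ with

$$y_e\ge\lambda x_e,\qquad y_f\le\lambda x_f,\qquad y_h=\lambda x_h\quad(h\ne e,f).$$

Thus $y$ favors $e$ more and $f$ less than $x$ does, and carries the same evidence otherwise. For two hypotheses this is the order of likelihood ratios.

A *crossing* at $(e,f)$ consists of cells $a,b$ in one row and cells $c,d$ in one column, not necessarily four different cells, such that:

a. $a_e$, $c_e$, $b_f$ and $d_f$ are positive.

b. There are no $x\in\{a,c\}$ and $y\in\{b,d\}$ with $x\preceq_{ef}y$.

The pair $P,Q$ is *nondegenerate* if there are no $e\in E$, $I'\subseteq I$ and $J'\subseteq J$ with

$$0<P(I'\mid e)=Q(J'\mid e)<1.$$

This is the usual condition for transportation problems, imposed under each hypothesis. It allows zero probabilities. For any given supports, it excludes only finitely many hyperplanes.

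**Theorem 1:**
> (a) A least composition has no crossing.
>
> (b) If $P,Q$ is nondegenerate, every composition without a crossing is least.
>
> Hence a nondegenerate pair has an l.u.b. if and only if it has a composition without a crossing.

For example, take the incomparable systems $P=\{(7,10,10),(3,0,0)\}$ and $Q=\{(9,5,5),(1,5,5)\}$. The composition

$$r_{11}=(6,5,5),\qquad r_{12}=(1,5,5),\qquad r_{21}=(3,0,0)$$

has no crossing, so it is $P+Q$.

Part (b) can fail for degenerate pairs. Take $P=\{(1,1,1),(1,1,0),(0,0,1)\}$ and $Q=\{(1,1,1),(1,0,1),(0,1,0)\}$. The composition $r_{11}=(1,1,1)$, $r_{22}=\delta_1$, $r_{23}=\delta_2$, $r_{32}=\delta_3$ has no crossing, and its loss under $\min(y_1,y_2+y_3)$ is 1. The composition $r_{21}=(1,1,0)$, $r_{12}=(1,0,1)$, $r_{13}=\delta_2$, $r_{31}=\delta_3$ has loss 2.

## Inference

To infer $P+Q$ one must find the composition to which the test applies. A single linear program does this. Let $\psi_{eft}(y)=\min(y_e,ty_f)$. Call a composition $R$ *tight* if

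$$\psi_{eft}(R)=\min\{\psi_{eft}(P),\psi_{eft}(Q)\}\qquad\text{for all } e\ne f,\ t>0. \tag{1}$$

The procedure is to look for any tight composition. If there is none, or the one found has a crossing, report that there is no l.u.b. Otherwise return the composition found.

**Theorem 2:**
> (a) On rational data the procedure can be carried out in polynomial time. For nondegenerate pairs it decides whether $P+Q$ exists, and constructs it if so. Its negative answers are correct for all pairs.
>
> (b) For arbitrary rational pairs, with $E$ part of the input, deciding whether $P+Q$ exists is coNP-hard.

In the first example above, change $Q$ to $\{(9,5,6),(1,5,4)\}$. The composition $r_{11}=(6,5,6)$, $r_{12}=(1,5,4)$, $r_{21}=(3,0,0)$ is tight. It has a crossing at $(1,3)$, with $a=r_{12}$, $b=d=r_{11}$ and $c=r_{21}$. So the new pair has no l.u.b.

## Completeness

Dalkey's theorem guarantees a conclusion whatever the numerical probabilities are. We can say exactly which supports give the same guarantee.

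Call a hypothesis *contested* if it belongs to at least two of the $S_i$ and at least two of the $T_j$. A *fork* consists of two different positions in one line, with sets $F$ and $F'$, and three distinct hypotheses $e,f,f'$, such that $e$ is contested, $\{e,f\}\subseteq F$ and $\{e,f'\}\subseteq F'$.

**Theorem 3:**
> Fix finite families $(S_i)$ and $(T_j)$ of nonempty sets, each covering $E$. Every pair $P,Q$ with these supports has an l.u.b. if and only if there is no fork.

A fork needs three hypotheses, so the binary theorem is a special case. There is also no fork if one system is deterministic, or if each has at most one observation that fails to identify the hypothesis.

At the other extreme, call an IS *positive* if its posterior almost surely gives positive probability to every hypothesis. Here arbitrary observation spaces are allowed, so Gaussian measurements with full support are included.

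**Theorem 4:**
> Let $|E|\ge3$. Finitely many positive systems have an l.u.b. if and only if one of them dominates all the others.

Positive systems thus form an antilattice, in the terminology that [Kadison, 1951] used for self-adjoint operators. From such premises, with three or more hypotheses, the logic can only return one of the premises.

We have not settled the complexity of degenerate pairs when the number of hypotheses is fixed, and we do not treat greatest lower bounds.

# APPENDIX

Subtracting a linear form from a loss function changes no comparison. We may therefore *normalize* it so that $\psi(\delta_e)=0$ for all $e$. Its forms are then nonnegative, and $\psi$ is nondecreasing. Two standard facts about transportation problems will be used.

*Completion.* A nonnegative array with row sums at most $p_i$ and column sums at most $q_j$ can be increased to a composition. This does not lower a normalized loss.

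*Potentials.* Suppose vectors $\alpha_i,\beta_j$ satisfy

$$(\alpha_i+\beta_j)\cdot y\ge\psi(y)\quad\text{for all } y\ge0 \text{ supported in } F_{ij}, \tag{2}$$

with equality at $y=r_{ij}$. Then $R$ maximizes $\psi$, since every composition has loss at most $\sum\alpha_i\cdot p_i+\sum\beta_j\cdot q_j=\psi(R)$.

### *Theorem 1(a).* A least composition has no crossing.

*Proof:* Let $a,b$ in row $i$ and $c,d$ in column $j$ cross at $(e,f)$. Put $A=\{a,c\}$ and $B=\{b,d\}$. We construct loss functions $\psi_A,\psi_B$ such that:

- Each form of $\psi_A$ has coefficient zero at $e$ and a positive coefficient at $f$. For $\psi_B$ the reverse holds.
- $\psi_A<\psi_B$ on $A$, and $\psi_B<\psi_A$ on $B$.

Let $\bar y$ be $y$ with coordinates $e,f$ deleted. Group the members of $A\cup B$ having $\bar y\ne0$ by the direction of $\bar y$. Rescale them so that, within a group, $\bar y$ is a common Euclidean unit vector $v$.

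For $x\in A$ and $y\in B$ in one group, $y_f\le x_f$ implies $y_e<x_e$. Hence there is a smooth $g$ with $g'>0$ such that $g(x_f)<x_e$ for the group's members of $A$, and $g(y_f)>y_e$ for its members of $B$. To obtain it, take the step function $t\mapsto\max(\{-1\}\cup\{y_e:y_f\le t\})$, with $y$ ranging over the latter members. Smooth it over a short window to the right, and add a small multiple of $1+t$.

Put $\omega(s)=-\exp(-Ks)$. For large $K$, both $\omega$ and $\omega\circ g$ are concave, with positive derivative, on an interval containing the relevant coordinates. To $x\in A$ assign the tangent of $\omega\circ g$ at $x_f$, as an affine function of coordinate $f$. To $y\in B$ assign the tangent of $\omega$ at $y_e$, as an affine function of coordinate $e$. Tangents lie above concave functions. So at each member of the group, its own function is strictly smaller than all those of the opposite kind from that group.

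Make these functions linear by multiplying their constant terms by $v\cdot\bar y$, and subtract $Mv\cdot\bar y$ from each. They are the forms of $\psi_A$ and $\psi_B$ respectively.

For the members with $\bar y=0$, the definition of a crossing provides a $\tau>0$ such that $\tau y_f<y_e$ on those in $A$ and $y_e<\tau y_f$ on those in $B$. Add the form $\eta\tau y_f$ to $\psi_A$ and the form $\eta y_e$ to $\psi_B$. For small $\eta>0$ these attain the respective minima wherever $\bar y=0$. For large $M$, each grouped member's own form is smaller, at that member, than all forms from outside its group. This gives both properties.

Let $\psi=\min(\psi_A,\psi_B)$, so that $\psi(\delta_e)=\psi(\delta_f)=0<\psi(\delta_e+\delta_f)$. Remove $\varepsilon\delta_e$ from each of $a,c$, and $\varepsilon\delta_f$ from each of $b,d$. For small $\varepsilon$ the loss is unchanged. Restore the margins by adding

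- $\varepsilon(\delta_e+\delta_f)$ at $(i,j)$,
- $\varepsilon\delta_e$ in the row of $c$ and the column of $a$,
- $\varepsilon\delta_f$ in the row of $d$ and the column of $b$.

Since $\psi$ is superadditive, the loss rises by at least $\varepsilon\psi(\delta_e+\delta_f)>0$. ∎

### *Theorem 1(b).* For a nondegenerate pair, a composition without a crossing is least.

*Proof:* We first describe the structure of such a composition, and then construct potentials.

**Step 1: Basic facts.** A *ray* is a cell up to positive scaling. We identify a set of rays with the set of cells on them. A ray is *large* if its support has at least three elements. Let $C_e$ be the set of cells with positive $e$-coordinate. A line *splits* $W$ in $C_e$ if it meets both $W$ and $C_e\setminus W$.

**(F1)** Every nonempty proper subset $W$ of $C_e$ is split in $C_e$ by some line.

Otherwise the rows meeting $W$ and the columns meeting $W$ would have the same probability under $e$, strictly between 0 and 1.

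Fix $e\ne f$ and let $X=X_{ef}$ be the set of rays in $C_e\cap C_f$. It is partially ordered by $\preceq_{ef}$. If $x_e>0$, $y_f>0$ and $x\preceq_{ef}y$, then $x$ and $y$ have the same support. Call the cells of $C_e\setminus C_f$ *$e$-only*, and those of $C_f\setminus C_e$ *$f$-only*.

A down-set $D\subseteq X$ divides $C_e\cup C_f$ into two sides. The *lower side* is $D$ together with the $f$-only cells. The *upper side* is $X\setminus D$ together with the $e$-only cells. Call $D$ *row-closed* if no row meets both sides, and define *column-closed* likewise. A row and a column that each met both sides would give a crossing. Hence:

**(F2)** Every down-set is row-closed or column-closed.

Call $x\in X$ *row-mixed* if some row contains a cell on $x$ and a cell of $C_e\cup C_f$ not on $x$. Define *column-mixed* likewise.

**(F3)** A row-mixed ray $x$ and a column-mixed ray $y$ are comparable.

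Suppose not, and let $x',y'$ be the accompanying cells. Take the rays strictly below $x$ or $y$. Adding any subset of $\{x,y\}$ gives a down-set, so the sides of $x$ and $y$ can be chosen freely. If $y'$ is not on $x$, put $y$ opposite $y'$ and then $x$ opposite $x'$. Proceed symmetrically if $x'$ is not on $y$. In the remaining case put $x$ opposite $y$. Each choice contradicts (F2).

**(F4)** If $|S|\ge3$, a row and a column cannot each contain two different rays with support $S$.

Otherwise choose different rays $x$ and $y$, one from each pair. The ratio $y_h/x_h$ is nonconstant on some three elements of $S$. At one of the three it is strictly largest or strictly smallest. Let $e,f$ be the other two. Then $x,y$ are incomparable under $\preceq_{ef}$, contrary to (F3).

**Step 2: Cuts.** For rays of $C_e$ other than $\delta_e$, write $x\preceq_e y$ if $y=\lambda x+s\delta_e$ with $\lambda>0$ and $s\ge0$. This order is a disjoint union of chains, and the rays of one chain have the same support. The *$e$-cut with top $y$* is $\{x:x\preceq_e y\}$.

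**Lemma.** *Suppose $X=X_{ef}$ has at least two rays, one of them large. After exchanging rows and columns if necessary:*

*(i) No column contains two rays of $X$.*

*(ii) If a column contains an $e$-only cell and a cell $y\in C_f$, then $X$ is the $e$-cut with top $y$.*

*(iii) An $e$-cut contained in $X$ and split in $C_e$ by a column equals $X$.*

*Statements (ii) and (iii) also hold with $e$ and $f$ exchanged.*

We then say that the pair $e,f$ *goes with columns*. If the exchange was needed, it goes with rows.

To prove the lemma, list $X$ as $x_1,\dots,x_r$ in an order extending $\preceq_{ef}$, and put $D_t=\{x_1,\dots,x_t\}$. By (F1), every ray of $X$ is row-mixed or column-mixed.

Suppose $1<t<r$, with $D_{t-1}$ column-closed and $D_t$ row-closed. By (F1) a row splits $D_{t-1}$ in $C_e$. Since $D_t$ is row-closed, this row contains $x_t$ and an earlier ray. Likewise a column splits $X\setminus D_t$ in $C_f$, and it contains $x_t$ and a later ray. By (F3), $x_t$ is comparable with every ray of $X$. So all have the same support, which has at least three elements. This contradicts (F4).

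The same argument applies with rows and columns exchanged. By (F2) we may therefore assume that $D_1,\dots,D_{r-1}$ are all column-closed. This proves (i).

For (ii), let $c$ be the $e$-only cell. Since $D_{r-1}$ is column-closed, $y$ lies on $x_r$. The down-set $X$ is not column-closed, so it is row-closed. Let $W\subseteq X$ be the $e$-cut with top $y$. No column splits $X\setminus W$ in $C_e$, by (i) and because $x_r$ is the only ray of $X$ that can share a column with an $e$-only cell.

A row splitting $X\setminus W$ in $C_e$ would contain some $a\in X\setminus W$ and some $b\in W$. Take any $h\ne e$ in the support of $y$. The cells $a,b,c,y$ do not cross at $(e,h)$. The support of $c$ differs from that of $b$ and $y$, and $b\preceq_{eh}y$. It follows that $a\preceq_{eh}y$.

This holds for every such $h$. So $a$ and $y$ have the same support, and on it the ratios $y_h/a_h$ for $h\neq e$ are all equal and at most $y_e/a_e$. Then $a\in W$, a contradiction. By (F1), $X\setminus W$ is empty, which proves (ii).

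A column as in (iii) contains a cell $y$ of the cut and, by (i), an $e$-only cell. So (iii) follows from (ii). Exchanging $e$ and $f$ only reverses the order and the sides. The lemma is proved.

**(F5)** No $e$-cut $W$ is split in $C_e$ by both a row and a column.

Choose $f\ne e$ in the support of its top, so that $W\subseteq X_{ef}$. If $W$ is a down-set, use (F2). Otherwise its top is large and $W\ne X_{ef}$, so (iii) applies.

**Step 3: Potentials.** Let $\psi$ be normalized. For each ray $x$ choose a form $L_x$ of $\psi$ attaining the minimum at $x$. If $y=\lambda x+s\delta_e$ with $\lambda,s>0$, the inequalities $L_y\cdot y\le L_x\cdot y$ and $L_x\cdot x\le L_y\cdot x$ give $L_y(e)\le L_x(e)$.

Give the $e$-cut with top $x$ the weight $L_x(e)-L_{x'}(e)$, where $x'$ is the next ray up its chain. If there is none, give it weight $L_x(e)$. The weights are nonnegative, and those of the $e$-cuts containing $x$ sum to $L_x(e)$. This also holds for $x=\delta_e$, where both quantities are zero.

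Start with $\alpha=\beta=0$. If no column splits an $e$-cut in $C_e$, add its weight to $\beta_j(e)$ for every column $j$ meeting it. Otherwise add its weight to $\alpha_i(e)$ for every row $i$ meeting it. By (F5), at each cell $x=r_{ij}$ we have $\alpha_i+\beta_j=L_x$ on the support of $x$. This is the equality required in (2).

Now fix any position $(i,j)$, and put $F=F_{ij}$ and $u=\alpha_i+\beta_j$. If $|F|\le1$, then (2) holds because $u\ge0$. Assume $|F|\ge2$.

For $e\in F$, say that an $e$-cut is *collected* if its weight is included in $u(e)$. A cut is collected if it meets column $j$ and no column splits it. It is also collected if it meets row $i$ and no row splits it, because a cut split by no line is all of $C_e$. The rest of the argument uses only these two symmetric facts.

Let $e,f\in F$ and let $D$ be a down-set of $X_{ef}$. By (F2), one of the two lines through $(i,j)$ is of a kind for which $D$ is closed. That line meets only one side, and it meets both $C_e$ and $C_f$. This gives:

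**(F6)** If $D$ is an $e$-cut and $X_{ef}\setminus D$ is an $f$-cut, at least one of them is collected.

When $D=X_{ef}$, the side met must be the lower one. This gives:

**(F7)** One of the two lines has no $e$-only cell. If $X_{ef}$ is an $e$-cut, it is collected.

Next, some ray *covers* $F$, meaning that its support contains $F$. This is clear if the supports of the cells in row $i$, intersected with $F$, are nested. Otherwise row $i$ has an $e$-only and an $f$-only cell for some $e,f\in F$. Every down-set of $X_{ef}$ is then column-closed, so the cells of column $j$ in $C_e\cup C_f$ all lie on one ray.

Suppose that ray misses some $h\in F$. Then column $j$ has a cell containing $e$ but not $h$, and a cell containing $h$ but not $f$. By (F7), every cell of row $i$ containing $e$ contains $h$, and hence $f$. This is a contradiction, so the ray covers $F$.

**Step 4: Inequality (2) when no large ray covers $F$.** In this case $F=\{e,f\}$, and $X_{ef}$ is a chain $x_1\prec\dots\prec x_r$ of rays with support $F$. Write $L_t=L_{x_t}$.

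For $t<r$, the $e$-cut $\{x_1,\dots,x_t\}$ has weight $\xi_t=L_t(e)-L_{t+1}(e)$. Its complement is an $f$-cut of weight $\eta_t=L_{t+1}(f)-L_t(f)$. By (F6) and (F7), for $y\geq0$ supported in $F$,

$$u\cdot y\ \ge\ y_eL_r(e)+y_fL_1(f)+\sum_{t<r}\min(y_e\xi_t,\,y_f\eta_t).$$

The difference $y_e\xi_t-y_f\eta_t=(L_t-L_{t+1})\cdot y$ is nonnegative when the ratio $y_e/y_f$ is at least that of $x_{t+1}$. It is nonpositive when the ratio is at most that of $x_t$. So for some $s$ it is nonnegative for $t<s$ and nonpositive for $t\ge s$. The right side then telescopes to $L_s\cdot y\ge\psi(y)$.

**Step 5: Inequality (2) when a large ray $z$ covers $F$.** For each pair $e,f\in F$ we find a ray $x_{ef}$ with $u\ge L_{x_{ef}}$ on $\{e,f\}$.

If $X_{ef}=\{z\}$, take $x_{ef}=z$ and use (F7). Otherwise the lemma applies. Say the pair goes with columns. By (i) and (ii), column $j$ contains exactly one ray of $X_{ef}$; call it $x_{ef}$. By (iii), every $e$-cut or $f$-cut containing it is either split by no column or equal to $X_{ef}$. In both cases the cut is collected, as required.

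It remains to show that $x_{ef}=x_{eh}$ for distinct $e,f,h\in F$. This is clear if $X_{ef}=X_{eh}=\{z\}$. So assume that $X_{ef}$ has several rays and that $e,f$ goes with columns. Let $z'$ be the bottom of the $\preceq_e$-chain through $z$. By (iii) and (F1), a row splits the cut $\{z'\}$ in $C_e$.

If $X_{eh}=\{z\}$, then $z'=z$, so the down-set $X_{eh}$ is not row-closed. It is therefore column-closed, and all cells of column $j$ in $C_e$ lie on $z$. Hence $x_{ef}=z=x_{eh}$.

If $X_{eh}$ has several rays, then (iii) shows that $e,h$ cannot go with rows. So $x_{ef}$ and $x_{eh}$ both occur in column $j$. If they differ, (i) shows that $x_{eh}$ misses $f$ and $x_{ef}$ misses $h$. By (ii), $X_{ef}$ is then an $e$-cut. So $x_{ef}$ has the support of $z$, which contains $h$, a contradiction.

All the $x_{ef}$ are therefore one ray $x$, and $u\ge L_x$ on $F$. This proves (2). ∎

### *Theorem 2(a).* The procedure takes polynomial time on rational data, is correct on nondegenerate pairs, and gives no false negative answer.

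*Proof:* Let $m(t)$ be the right side of (1). Every composition has $\psi_{eft}(R)\le m(t)$. Both sides are concave and nondecreasing in $t$, and vanish at 0. The function $m$ is piecewise linear and eventually constant. It has polynomially many breakpoints, all rational and computable in polynomial time.

So (1) is equivalent to $\psi_{eft}(R)\ge m(t)$ at these breakpoints. With one auxiliary variable for each minimum, this is a linear program of polynomial size. Crossings can be found by examining all quadruples of cells and all pairs $e,f$.

*A composition without a crossing is tight.* If $\psi_{eft}(R)<\psi_{eft}(P)$, some row has cells $a,b$ with $a_e>ta_f$ and $b_e<tb_f$. If also $\psi_{eft}(R)<\psi_{eft}(Q)$, some column has such cells $c,d$. Together they form a crossing.

*If $P+Q$ exists, every tight composition $R$ is least.* By Theorem 1(a), a least composition is tight. It is also a garbling of $R$. Suppose the garbling pools positive portions of two nonproportional cells $x,y$. Choose $e,f,t$ with $x_e>tx_f$ and $y_e<ty_f$. The garbling strictly increases $\psi_{eft}$, although both compositions are tight. So only proportional cells are pooled, and the two compositions are equivalent.

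Thus if $P+Q$ exists, the program is feasible and none of its solutions has a crossing. For nondegenerate pairs, Theorem 1(b) justifies a positive answer. ∎

### *Theorem 2(b).* For arbitrary rational pairs and unbounded $E$, existence is coNP-hard.

*Proof:* We use paths with forbidden pairs [Gabow, Maheshwari and Osterweil, 1976], in the following form. An acyclic digraph has in-degrees at most two, a source $s$, and a sink $t\neq s$. Some other vertices, each of in-degree one, are arranged in disjoint nonadjacent pairs $\{v,\bar v\}$. A path from $s$ to $t$ is *legal* if it contains no pair.

Deciding whether there is a legal path is NP-hard. Given a 3-CNF formula without tautological clauses, put the clauses in series. Represent each by three parallel paths, one per literal, merged two at a time. For every two complementary occurrences of a variable, put the members of a new pair on the corresponding paths.

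**Construction.** We define sets of hypotheses $B_k$, called *blocks*, by listing *links*. A link $k\to l$ on $\{e,f\}$ puts $e$ and $f$ in both $B_k$ and $B_l$. Each block also gets a private hypothesis. A *flag* is a pair $(k,e)$ with $e\in B_k$. Blocks and hypotheses are new except where indicated.

- An unpaired vertex has one link $k\to l$ on $\{e,f\}$. Its inputs are $(k,e)$ and $(k,f)$. Its output is $(l,e)$.
- A pair has a common hypothesis $z$. Each member $v$ has links $k_{\bar v}\to l_v$ on $\{z,e_v\}$ and $l_v\to k_v$ on $\{z,f_v\}$. Its input is $(k_{\bar v},e_v)$. Its output is $(k_v,z)$.
- An arc joins the output $(k,e)$ of its tail to an input $(l,f)$ of its head, different arcs using different inputs. It has links $k\to m$ on $\{e,h\}$, $m\to m'$ on $\{h,h'\}$, and $m'\to l$ on $\{h',f\}$.

Linked blocks share exactly the two hypotheses of their link, and no third block contains both. Unlinked blocks share at most one hypothesis.

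Let $(k_0,e_0)$ be an input of $s$, and let $(k_1,e_1)$ be the output of $t$. Index rows and columns by the blocks and an extra symbol $*$. Let $R$ have cells

$$r_{kk}=\mathbf 1_{B_k},\qquad r_{k_0*}=\delta_{e_0},\qquad r_{*k_1}=\delta_{e_1},$$

and let $P,Q$ be its margins. Only row $k_0$ and column $k_1$ have two cells, and their supports are disjoint. So $R$ has no crossing. By the proof of part (a), $P+Q$ exists if and only if $R$ is least. We show that this holds exactly when there is no legal path.

**Suppose there is a legal path.** Mark $(k_0,e_0)$ and the inputs and outputs that the path uses. Also mark $(l_v,z)$ for its paired vertices, and $(m,h)$ and $(m',h')$ for its arcs. The marked flags form a chain from $(k_0,e_0)$ to $(k_1,e_1)$, joined by some number $N$ of links. In each of these links, each of the two blocks has exactly one of the link's hypotheses marked. For the link $k_{\bar v}\to l_v$ this uses legality, which leaves $(k_{\bar v},z)$ unmarked.

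Let $L_k$ equal 1 at the marked flags of $k$, 0 elsewhere in $B_k$, and $M$ outside $B_k$. For each hypothesis add a form equal to 0 there and $M$ elsewhere. Let $\psi$ be the minimum of all these forms; it is normalized. For large $M$, it equals $L_k$ on vectors supported in $B_k$ and close to $\mathbf 1_{B_k}$. Also $\psi(\delta_e+\delta_f)=1$ for each of the $N$ links.

For each of these links $k\to l$, place $\varepsilon(\delta_e+\delta_f)$ at position $(k,l)$. Lower the diagonal cells just enough that no margin is exceeded.

Lowering an unmarked flag costs nothing. Each of the $N-1$ intermediate marked flags is lowered by $\varepsilon$, since it is used once in its row and once in its column. The two end flags need no lowering if we discard $r_{k_0*}$ and $r_{*k_1}$, which have zero loss. For small $\varepsilon$, the loss rises by $N\varepsilon-(N-1)\varepsilon>0$. By completion, $R$ is not least.

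**Suppose there is no legal path.** Let $\psi$ be normalized, and let $L_k$ attain its minimum at $\mathbf 1_{B_k}$. We seek vectors $0\le\beta_k\le L_k$ on $B_k$ with $\beta_{k_0}(e_0)=L_{k_0}(e_0)$ and $\beta_{k_1}(e_1)=0$. For each link $k\to l$ on $\{e,f\}$, writing $\Delta=L_l-L_k$, we also require

$$\beta_l(h)-\beta_k(h)=\lambda_h\Delta_h\quad(h=e,f),\qquad \lambda_h\in[0,1],\qquad \lambda_e=\lambda_f\ \text{ if }\ \Delta_e\Delta_f<0. \tag{3}$$

Given these, put $\alpha_k=L_k-\beta_k$ and $\alpha_*=\beta_*=0$. On a link, both $\alpha_k+\beta_l$ and $\alpha_l+\beta_k$ dominate a convex combination of $L_k$ and $L_l$. All other off-diagonal positions have $|F|\le1$. So (2) holds, with equality at the cells of $R$.

The following rule determines $\beta_l$ from $\beta_k$ on a link. If $\Delta_h<0$, set $\lambda_h=\min(1,\beta_k(h)/|\Delta_h|)$, so that $\beta_l(h)=(\beta_k(h)+\Delta_h)^+$. If $\Delta_h\ge0$, copy the other coordinate's $\lambda$ when that coordinate has negative $\Delta$, and set $\lambda_h=0$ otherwise. The rule satisfies (3), preserves $0\le\beta\le L$, and sends zero to zero.

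Name the members of each pair so that $L_{k_v}(z)\ge\theta:=L_{k_{\bar v}}(z)$. Call $\bar v$ *shut*. Set its output to zero, and put aside the link $l_{\bar v}\to k_{\bar v}$.

Give $(k_0,e_0)$ its required value, and give zero to all other flags that no remaining link determines. Apply the rule in topological order of the digraph, leaving the links $k_v\to l_{\bar v}$ until last. No flag is determined twice. An output can be nonzero only if its vertex is reachable from $s$ by a path with no shut vertex. Such a path to $t$ would be legal, so $\beta_{k_1}(e_1)=0$.

It remains to treat the link put aside. Along $k_{\bar v}\to l_v\to k_v\to l_{\bar v}$ we claim that

$$\beta(z)\le(L(z)-\theta)^+.$$

This holds at the start. It is preserved by a link with $\Delta_z<0$, and by any link starting where $L(z)\ge\theta$, as the first and third do. If the second link has $\Delta_z\ge0$, then $\lambda_z=0$ because $\beta_{l_v}(f_v)=0$. This proves the claim.

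Hence $\beta_{l_{\bar v}}(z)=\lambda\,(L_{l_{\bar v}}(z)-\theta)$ for some $\lambda\in[0,1]$. Reset $\beta=\lambda L$ at the two flags of $f_{\bar v}$, which occurs in no other link. Now (3) holds on this link too, so $R$ is least. ∎

### *Theorem 3.* Given supports guarantee an l.u.b. if and only if they have no fork.

*Proof:* Suppose there is no fork. Call a position *wide* if $|F_{ij}|\ge2$. Normalized losses vanish at all other positions. By completion, it suffices to find one array on the wide positions, within the margins, that maximizes all normalized losses.

For an uncontested $e$, the margin constraints reduce to the separate bounds $r_{ij}(e)\le\min(p_i(e),q_j(e))$. Join two wide positions if they lie in one line and share a contested hypothesis. The maximization splits over the components of this graph.

For a component with one position, the coordinatewise minimum of $p_i$ and $q_j$ maximizes every normalized loss.

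In a larger component, the absence of forks forces all positions to have the same set $F=\{e,f\}$, with $e$, say, contested. The positions whose sets contain $\{e,f\}$ form a rectangle and are connected through $e$. So the component is this rectangle. Its maximization problem is exactly the one obtained by restricting $P$ and $Q$ to the hypotheses $e,f$. By Dalkey's binary theorem, one array solves it for all losses. Combining the components gives a least composition.

Conversely, suppose there is a fork, say at $(i,j)$ and $(i,j')$, and let $i'\ne i$ have $e\in S_{i'}$. Rescaling coordinates does not affect dominance, so we may work with conditional probabilities. Consider first a pair whose supports are contained in the prescribed ones, and such that:

- Under $e$, $P$ gives $i,i'$ probability $1/2$ each, and $Q$ gives $j,j'$ probability $1/2$ each.
- Under $f$, the observations are surely $i$ and $j$.
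- Under $f'$, they are surely $i$ and $j'$.

Let $\psi_1=\min(y_e,y_f)$ and $\psi_2=\min(y_e,y_{f'})$. Then $\psi_1(R)=r_{ij}(e)$ and $\psi_2(R)=r_{ij'}(e)$. So the maxima of $\psi_1$, $\psi_2$ and $\psi_1+\psi_2$ over compositions all equal $1/2$.

These maxima are values of linear programs with the margins as right sides, and so are continuous in the margins. For a nearby pair with exactly the prescribed supports, the maximum of the sum is still less than the sum of the maxima. That pair has no least composition. ∎

### *Theorem 4.* For $|E|\ge3$, an l.u.b. of finitely many positive systems is one of them.

*Proof:* Identify an IS with the law of its posterior on the simplex $\Sigma$. Dominance is then the convex order. By [Blackwell, 1953; Strassen, 1965], $\rho\ge\mu$ if and only if $\rho=\int T(m,\cdot)\,d\mu(m)$ for a kernel $T$ such that $T(m,\cdot)$ has mean $m$.

Let $\mu_1,\dots,\mu_k$ be carried by the relative interior $\Sigma^\circ$. Suppose they have an l.u.b. $\rho$ different from all of them. Their conditionally independent combination is a positive upper bound. Comparing it with $\rho$ on the convex functions $(1-Ny_e)^+$, with $N\to\infty$, shows that $\rho$ is also carried by $\Sigma^\circ$.

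Let $T_t$ be the kernel from $\mu_t$ to $\rho$. The measure $\gamma_t=\int T_t(m,\cdot)\otimes T_t(m,\cdot)\,d\mu_t(m)$ is not carried by the diagonal. Choose $(x_t,x_t')$ in its support, with $x_t\ne x_t'$ both interior. Let $Y\subseteq\operatorname{supp}\rho$ be the finite set of all these points.

**A test function.** We construct a maximum $\phi$ of affine functions, one for each point of $Y$, such that:

a. At each point of $Y$, its own function is the unique maximizer.

b. If $\chi$ and $\phi-\chi$ are convex on $\Sigma^\circ$, then $\chi$ is a multiple of $\phi$ plus an affine function.

Indecomposable convex functions of this kind were studied by [Johansen, 1974]. The argument by triangles below is the classical one for polytopes [Shephard, 1963].

Since $\dim\Sigma\ge2$, there is an affine map $\kappa$ from the affine hull of $\Sigma$ onto $\mathbb R^2$ that is injective on $Y$. Choose $y_0\in Y$ whose image is an extreme point of the convex hull of $\kappa(Y)$. Place the origin at a generic point very close to $\kappa(y_0)$. The unit vectors $v_1,\dots,v_r$ toward the other images are then distinct, and lie in a fixed sector smaller than a half-plane. Number them in angular order, and put

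$$g_0=\varepsilon=2|\kappa(y_0)|,\qquad g_s=v_s\cdot\kappa\quad(1\le s\le r),\qquad \phi=\max_s g_s.$$

Property (a) holds when $\varepsilon$ is small.

For (b), $\chi$ equals an affine function $h_s$ on the region where $\phi=g_s$. If two regions share a facet in $\Sigma^\circ$, then $h_s-h_{s'}$ is a multiple of $g_s-g_{s'}$. This settles the case $r=1$.

For $1\le s<r$, the point $\varepsilon(v_s+v_{s+1})/(1+v_s\cdot v_{s+1})$ lies in $\kappa(\Sigma^\circ)$ when $\varepsilon$ is small. Exactly $g_0,g_s,g_{s+1}$ are maximal there, and their regions pairwise share facets. The three differences of the $h$'s sum to zero, and $v_s,v_{s+1}$ are linearly independent. So the three multipliers coincide. Hence $h_s-h_0=\lambda(g_s-g_0)$ for a single $\lambda$, which proves (b).

**Duality.** The measure $\rho$ minimizes the integral of $\phi$ among upper bounds. Consider

$$\int\Big(\phi-\sum_t\chi_t\Big)d\rho'+\sum_t\int\chi_t\,d\mu_t,$$

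where $\rho'$ ranges over the compact convex set of probability measures on $\Sigma$, and the $\chi_t$ over continuous convex functions. This expression is continuous and affine in each argument, so the minimum and supremum may be interchanged [Sion, 1958]. We obtain

$$\int\phi\,d\rho=\sup\Big\{\sum_t\int\chi_t\,d\mu_t:\ \sum_t\chi_t\le\phi\Big\}.$$

Take a maximizing sequence. Subtract from each $\chi_t$ the affine function that agrees with it at the vertices, and call the sum of these affine functions $\ell$. Then $\chi_t\le0$ and $\ell(\delta_e)\le\phi(\delta_e)$. The objective is $\ell(\pi)+\sum\int\chi_t\,d\mu_t$. Its terms are bounded above and their sum converges, so each is bounded. Since $\pi>0$, $\ell$ is bounded.

Convexity gives $\chi_t(x)\le(\min_e x_e)\min\chi_t$, and positivity gives $\int\min_e x_e\,d\mu_t>0$. So the $\chi_t$ are uniformly bounded, and a subsequence converges pointwise on $\Sigma^\circ$. Absorb $\ell$ into $\chi_1$ and use bounded convergence. This yields bounded convex functions $\chi_t$ on $\Sigma^\circ$ with $\sum\chi_t\le\phi$ and

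$$\int\phi\,d\rho=\sum_t\int\chi_t\,d\mu_t\le\sum_t\int\chi_t\,d\rho\le\int\phi\,d\rho. \tag{4}$$

The first inequality is Jensen's. Both must be equalities.

**Conclusion.** By equality in the second inequality and continuity, $\sum\chi_t=\phi$ on $Y$. Near a point of $Y$, $\phi$ equals some $g_s$. An affine function supporting $\sum\chi_t$ at that point lies below $g_s$ nearby and touches it there, so it equals $g_s$. Hence $\sum\chi_t\ge g_s$ for all $s$, and $\sum\chi_t=\phi$ throughout $\Sigma^\circ$. By (b), $\chi_t$ is $\lambda_t\phi$ plus an affine function, and $\sum\lambda_t=1$.

Equality in the first inequality of (4) means that, for $\mu_t$-almost every $m$, $\chi_t$ agrees $T_t(m,\cdot)$-almost surely with a supporting affine function at $m$. Thus

$$\chi_t\Big(\frac{x+x'}2\Big)=\frac{\chi_t(x)+\chi_t(x')}2$$

holds $\gamma_t$-almost surely, and by continuity at $(x_t,x_t')$. By (a), $\phi$ does not satisfy this equation at $(x_t,x_t')$. So $\lambda_t=0$ for every $t$, a contradiction.

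The converse, that a member dominating all the others is their l.u.b., is immediate. ∎
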